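# A SHORT CONVERGENCE PROOF FOR STOCHASTIC PROXIMAL SOLVERS OF GRAPH EQUILIBRIUM MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unfolded and implicit graph neural networks compute their output by iterating to an equilibrium. The USP and USP-VR solvers do this with a random group of edges at each step. Their main guarantees are an $O(1/t)$ mean-square error for USP and a linear rate for USP-VR. We derive both from one elementary inequality. The USP step is the USP-VR step with its anchor fixed at zero. Before the activation, the error of this common step is the midpoint of two vectors, one bounded by an eigenvalue estimate and the other by orthogonality. Each rate then follows from one summation. The proof uses no objective values, descent inequalities or auxiliary iterates. It covers every convex proximal activation, and it gives USP-VR a smaller contraction factor on a larger range of step sizes.

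## 1 INTRODUCTION

Graph neural networks build node representations by passing information along edges. Implicit models (Gu et al., 2020) and unfolded models (Yang et al., 2021) repeat this until the representations settle. They can therefore use information from distant nodes, but each iteration visits the whole graph.

The paper *Unbiased Stochastic Proximal Solver for Graph Neural Networks with Equilibrium States* (Anonymous, n.d.), called **the USP paper** below, lowers this cost by sampling edges. Its main result has two parts. Proposition 1 there gives the rate $O(1/t)$ for the USP solver. Proposition 2 gives an explicit linear rate for the variance-reduced solver USP-VR.

Both statements concern the distance to the equilibrium, but the original proofs pass through values of the objective. They need a gradient-mapping inequality, an auxiliary full-gradient iterate, separate variance estimates for the two solvers, and a conversion from objective gaps back to distances. None of these is necessary.

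**Our Contributions.**

- We observe that all sampled gradients agree at the origin. The two solvers thus use the same step with different anchors, and one analysis serves both.
- We bound this step by a midpoint argument (Lemma 1). The contraction factor is exactly $(1-\eta)^2$ and the noise term depends only on the anchor, so both recursions can be summed directly.
- We recover both propositions in full and improve the constant in the second. We also show that the rate $1/t$ is sharp, and that two inequalities used in the original proofs fail in general.

## 2 RELATED WORKS

### 2.1 Graph Equilibrium Models

Yang et al. (2021) derive graph layers from proximal descent on a denoising energy. The USP paper writes this energy as a finite sum over groups of edges. Jiang et al. (2025) instead build the sampling into the energy. We study the solvers of the USP paper and propose no new algorithm.

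### 2.2 Analyses through Objective Values

USP-VR is an instance of Prox-SVRG (Xiao & Zhang, 2014), the proximal form of SVRG (Johnson & Zhang, 2013). The USP paper follows the analysis of Xiao and Zhang. Fareed & Lodhi (2026) give a compact version of that analysis without the auxiliary iterate. These theorems contract the objective gap. They do not directly give Proposition 2, because the initial gap need not be bounded by a multiple of the initial squared distance (Section 4.2).

### 2.3 Analyses through Distances

The closest arguments track the distance to the solution. For plain stochastic gradients these include Bach & Moulines (2011), Needell et al. (2014) and, with a proximal term, Rosasco et al. (2014). Garrigos & Gower (2023) collect short proofs of this kind. For SVRG, the closest are Tan et al. (2016) and Balamurugan & Bach (2016). Gorbunov et al. (2020) treat plain and variance-reduced methods in one framework.

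From this literature we take the comparison with the fixed point through nonexpansiveness, and the splitting of a sampled gradient at the optimum. Our midpoint step is a form of the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ used there. Dragomir et al. (2021, Lemma 2) use a midpoint form for Bregman methods. Telescoping with polynomial weights appears in Lacoste-Julien et al. (2012). The orders of convergence are classical. Our contribution is the reduction to a single anchored step and the short proof that results.

## 3 GRAPH EQUILIBRIUM SOLVERS AS ONE ANCHORED STEP

### 3.1 Preliminaries and Settings

Feature matrices carry the Frobenius inner product and its norm $\|\cdot\|$. The equilibrium $\mathbf Z^*$ is the minimizer of

$$
G=g+f,\qquad g(\mathbf Z)=\tfrac12\|\mathbf Z-\mathbf B\|^2+\tfrac12\operatorname{tr}\big((\mathbf Z\mathbf W)^\top\tilde{\mathbf A}\,\mathbf Z\mathbf W\big). \tag{1}
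$$

Here $\tilde{\mathbf A}$ is the graph Laplacian, $\mathbf B$ is the input injection, $\mathbf W$ is the weight matrix, and $f$ is proper, closed and convex. The minimizer exists and is unique because $G$ is closed and $1$-strongly convex.

**Sampling.** The edges are divided into $m$ groups, so that $\tilde{\mathbf A}=\sum_{k=1}^m\hat{\mathbf A}_k$. Each $\hat{\mathbf A}_k$ is symmetric positive semidefinite, since an edge $\{i,j\}$ contributes a nonnegative multiple of $\mathbf u\mathbf u^\top$. Here $\mathbf u=\mathbf e_i-\mathbf e_j$ for a weighted Laplacian, and $\mathbf u=\mathbf e_i/\sqrt{d_i}-\mathbf e_j/\sqrt{d_j}$ for the normalized Laplacian with degrees $d_i$. The USP paper uses both forms, and the proof covers both.

We condition on the division and on the initial state. Each step draws a fresh uniform index $k$, and $\mathbb E_k$ is the average over it. Define the self-adjoint positive semidefinite operators

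$$
\mathcal M_k\mathbf Z=m\hat{\mathbf A}_k\mathbf Z\mathbf W\mathbf W^\top,\qquad \mathcal M=\mathbb E_k\mathcal M_k .
$$

The sub-objective $g_k$ is $g$ with $m\hat{\mathbf A}_k$ in place of $\tilde{\mathbf A}$. Thus

$$
\nabla g_k(\mathbf Z)=\mathbf Z-\mathbf B+\mathcal M_k\mathbf Z,\qquad \nabla g(\mathbf Z)=\mathbf Z-\mathbf B+\mathcal M\mathbf Z. \tag{2}
$$

Put $\Lambda=\max_k\|\mathcal M_k\|_{\rm op}$. The largest Lipschitz constant of the $\nabla g_k$ is $L_{\max}=1+\Lambda$, and that of $\nabla g$ is $L=1+\|\mathcal M\|_{\rm op}$. The USP paper assumes $L<2$. Hence

$$
0\preceq\mathcal M_k\preceq\Lambda\mathcal I,\qquad \mathcal M\preceq\mathcal I. \tag{3}
$$

**Activation.** At step size $\eta>0$ the activation is

$$
\sigma_\eta(\mathbf X)=\operatorname*{argmin}_{\mathbf Z}\big\{\eta f(\mathbf Z)+\tfrac12\|\mathbf Z-\mathbf X\|^2\big\}.
$$

It is ReLU when $f$ is the indicator of the nonnegative matrices. We use two textbook facts (Bauschke & Combettes, 2011):

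$$
\|\sigma_\eta(\mathbf X)-\sigma_\eta(\mathbf X')\|\le\|\mathbf X-\mathbf X'\|,\qquad \mathbf Z^*=\sigma_\eta\big(\mathbf Z^*-\eta\nabla g(\mathbf Z^*)\big). \tag{4}
$$

Indeed, $\mathbf Z=\sigma_\eta(\mathbf X)$ means $\mathbf X-\mathbf Z\in\eta\,\partial f(\mathbf Z)$. With $\mathbf Z'=\sigma_\eta(\mathbf X')$, monotonicity of $\partial f$ gives $\|\mathbf Z-\mathbf Z'\|^2\le\langle\mathbf X-\mathbf X',\mathbf Z-\mathbf Z'\rangle$, which implies the first fact. The second restates $-\nabla g(\mathbf Z^*)\in\partial f(\mathbf Z^*)$.

**The anchored step.** For a state $\mathbf Z$ and an anchor $\mathbf Y$, let

$$
T_{k,\eta}(\mathbf Z;\mathbf Y)=\sigma_\eta\Big(\mathbf Z-\eta\big[\nabla g_k(\mathbf Z)-\nabla g_k(\mathbf Y)+\nabla g(\mathbf Y)\big]\Big). \tag{5}
$$

### 3.2 The USP Solver: Anchoring at Zero

The USP solver iterates

$$
\mathbf Z^{(t+1)}=\sigma_{1/t}\big(\mathbf Z^{(t)}-\tfrac1t\nabla g_{k_t}(\mathbf Z^{(t)})\big),\qquad t\ge1.
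$$

By (2), $\nabla g_k(\mathbf 0)=-\mathbf B=\nabla g(\mathbf 0)$ for every $k$. The iteration is therefore

$$
\mathbf Z^{(t+1)}=T_{k_t,1/t}(\mathbf Z^{(t)};\mathbf 0). \tag{6}
$$

**Proposition 1.** *In the setting of Section 3.1, $\mathbb E_k\nabla g_k=\nabla g$, and the USP error $a_t=\mathbb E\|\mathbf Z^{(t)}-\mathbf Z^*\|^2$ is $O(1/t)$. More precisely, for $t\ge\tau=\lceil L_{\max}\rceil$,*

$$
a_{t+1}\le\frac{2\Lambda\|\mathbf Z^*\|^2}{t}+\frac{(\tau-1)^2a_\tau}{t^2}. \tag{7}
$$

The proof is in Appendix A.

### 3.3 The USP-VR Solver: Moving the Anchor

A stage of USP-VR takes $m_2$ steps anchored at the current snapshot $\tilde{\mathbf Z}^{(i)}$ and averages them:

$$
\mathbf Z^{(0)}=\tilde{\mathbf Z}^{(i)},\qquad \mathbf Z^{(j)}=T_{k_j,\eta}\big(\mathbf Z^{(j-1)};\tilde{\mathbf Z}^{(i)}\big),\qquad \tilde{\mathbf Z}^{(i+1)}=\frac1{m_2}\sum_{j=1}^{m_2}\mathbf Z^{(j)}. \tag{8}
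$$

Line 9 of Algorithm 1 in the USP paper has an extra factor $\mathbf W$. We treat it as a misprint, since it is absent from that paper's Equations (6) and (8) and from its proof.

**Proposition 2.** *In the setting of Section 3.1, for all $0<\eta\le1/L_{\max}$ and $m_2\ge1$,*

$$
\mathbb E\|\tilde{\mathbf Z}^{(i)}-\mathbf Z^*\|^2\le\rho_0^{\,i}\,\|\tilde{\mathbf Z}^{(0)}-\mathbf Z^*\|^2,\qquad \rho_0=\frac1{\eta m_2}+2\Lambda\eta. \tag{9}
$$

*In particular, if $\eta<1/(8L_{\max})$, the bound holds with the factor stated in the USP paper,*

$$
\rho=\frac{8L_{\max}\eta^2(m_2+1)+1}{(\eta-8L_{\max}\eta^2)m_2}.
$$

The proof is in Appendix B. The condition $\rho<1$ forces $\eta<1/(16L_{\max})$. By contrast, $\rho_0<1$ holds for any $\eta\le1/(2L_{\max})$ once $m_2$ is large enough.

## 4 COMPARISONS

### 4.1 Comparison of the Proofs

Table 1 lists what the nearest analyses require and what they provide as stated.

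**Table 1:** Routes to the two rates.

| Analysis | Main ingredients | Scope |
|---|---|---|
| Xiao & Zhang; Fareed & Lodhi | Proximal descent inequality, variance bounded by objective gaps, decoupling of the noise from the new iterate | Linear rate for the objective gap |
| Rosasco et al. | Perturbed distance recursion, separate lemma on numerical sequences | Decreasing steps, no variance reduction |
| Tan et al. | Expansion of the square, cocoercivity, strong monotonicity | Linear rate for $f=0$ and $\eta=O(L_{\max}^{-2})$ |
| Balamurugan & Bach | Resolvent contraction, monotonicity, one analysis per method | Both orders, for their own step sizes |
| Gorbunov et al. | Bregman divergences, parametric variance model, Lyapunov function | Constant steps |
| This paper | One midpoint inequality, one summation per solver | Both propositions, for the original step sizes |

Those works handle more general objectives, and the distance arguments among them could be adapted to (1). Our savings come from the structure of (1). The sub-objectives share their linear term, so a single lemma covers both solvers. They also share the term $\frac12\|\mathbf Z\|^2$, so an eigenvalue estimate gives the factor $(1-\eta)^2$ with no inner products left to cancel.

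The exact form of this factor matters. At $\eta=1/t$, the common factor $1-\eta$ yields only $O(\log t/t)$, and a factor $1-2\eta+C\eta^2$ calls for an induction or a product estimate. The factor $(1-\eta)^2=(t-1)^2/t^2$ telescopes as it stands.

### 4.2 A Three-Node Example

Appendix C examines a path on three nodes that satisfies all the assumptions. It is not needed for the proofs, and it shows three things.

1. The USP error can satisfy $\liminf_t t\,a_t\ge1/12$, so the order in Proposition 1 is sharp.
2. The variance of the sampled gradient can be positive at $\mathbf Z^*$. It is then not bounded by $L_{\max}^2\|\mathbf Z-\mathbf Z^*\|^2$, a bound used in Appendix A of the USP paper.
3. With ReLU, the ratio $(G(\mathbf Z)-G(\mathbf Z^*))/\|\mathbf Z-\mathbf Z^*\|^2$ can be arbitrarily large at an iterate. Appendix B of the USP paper takes it to be below $1$.

The last two points affect only the original proofs. Both original statements are true, by Propositions 1 and 2.

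## 5 CONCLUSIONS

USP and USP-VR apply the same step, whose noise is controlled by the distance from the anchor to the equilibrium. Keeping the anchor at zero and decreasing the step size gives the rate $1/t$. Moving the anchor after each stage gives a linear rate. One midpoint inequality proves both.

## REFERENCES

Anonymous. Unbiased stochastic proximal solver for graph neural networks with equilibrium states. Double-blind review version, n.d.

Francis Bach and Eric Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *Advances in Neural Information Processing Systems*, 24, 2011.

P. Balamurugan and Francis Bach. Stochastic variance reduction methods for saddle-point problems. *Advances in Neural Information Processing Systems*, 29, 2016.

Heinz H. Bauschke and Patrick L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

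Radu-Alexandru Dragomir, Mathieu Even, and Hadrien Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. *arXiv:2104.09813*, 2021.

Kamran Fareed and Alina Lodhi. Variance reduction note 7: The convergence of Prox-SVRG. *arXiv:2612.09832*, 2026.

Guillaume Garrigos and Robert M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. *arXiv:2301.11235*, 2023.

Eduard Gorbunov, Filip Hanzely, and Peter Richtárik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. In *AISTATS*, pp. 680–690, 2020.

Fangda Gu, Heng Chang, Wenwu Zhu, Somayeh Sojoudi, and Laurent El Ghaoui. Implicit graph neural networks. *Advances in Neural Information Processing Systems*, 33, 2020.

Haitian Jiang et al. MuseGNN: Forming scalable, convergent GNN layers that minimize a sampling-based energy. In *International Conference on Learning Representations*, 2025.

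Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *Advances in Neural Information Processing Systems*, 26, 2013.

Simon Lacoste-Julien, Mark Schmidt, and Francis Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. *arXiv:1212.2002*, 2012.

Deanna Needell, Nathan Srebro, and Rachel Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Advances in Neural Information Processing Systems*, 27, 2014.

Lorenzo Rosasco, Silvia Villa, and Bang Công Vũ. Convergence of stochastic proximal gradient algorithm. *arXiv:1403.5074*, 2014.

Conghui Tan, Shiqian Ma, Yu-Hong Dai, and Yuqiu Qian. Barzilai-Borwein step size for stochastic gradient descent. *arXiv:1605.04131*, 2016.

Lin Xiao and Tong Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.

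Yongyi Yang et al. Graph neural networks inspired by classical iterative algorithms. In *International Conference on Machine Learning*, pp. 11773–11783, 2021.

## A PROOFS FOR PROPOSITION 1

Both propositions rest on the following estimate.

**Lemma 1.** *For all $\mathbf Z$, $\mathbf Y$ and $0<\eta\le1/L_{\max}$,*

$$
\mathbb E_k\|T_{k,\eta}(\mathbf Z;\mathbf Y)-\mathbf Z^*\|^2\le(1-\eta)^2\|\mathbf Z-\mathbf Z^*\|^2+2\Lambda\eta^2\|\mathbf Y-\mathbf Z^*\|^2 .
$$

*Proof.* Put $\mathbf U=\mathbf Z-\mathbf Z^*$, $\mathbf S=\mathbf Y-\mathbf Z^*$ and $\mathbf N_k=(\mathcal M_k-\mathcal M)\mathbf S$. By (2), the argument of $\sigma_\eta$ in (5) minus $\mathbf Z^*-\eta\nabla g(\mathbf Z^*)$ equals $(1-\eta)\mathbf U-\eta\mathcal M_k\mathbf U+\eta\mathbf N_k$. This is the midpoint of

$$
\mathbf P_k=(1-\eta)\mathbf U-2\eta\mathcal M_k\mathbf U\qquad\text{and}\qquad\mathbf Q_k=(1-\eta)\mathbf U+2\eta\mathbf N_k .
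$$

By (4) and convexity of the squared norm,

$$
\|T_{k,\eta}(\mathbf Z;\mathbf Y)-\mathbf Z^*\|^2\le\tfrac12\|\mathbf P_k\|^2+\tfrac12\|\mathbf Q_k\|^2 .
$$

The step size condition says $\eta\Lambda\le1-\eta$. The eigenvalues of $(1-\eta)\mathcal I-2\eta\mathcal M_k$ therefore lie in $[-(1-\eta),1-\eta]$, so

$$
\|\mathbf P_k\|^2\le(1-\eta)^2\|\mathbf U\|^2 .
$$

Since $\mathbf N_k$ is $\mathcal M_k\mathbf S$ minus its mean, we have $\mathbb E_k\mathbf N_k=\mathbf 0$, and (3) gives $\mathbb E_k\|\mathbf N_k\|^2\le\mathbb E_k\|\mathcal M_k\mathbf S\|^2\le\Lambda\langle\mathbf S,\mathcal M\mathbf S\rangle\le\Lambda\|\mathbf S\|^2$. Hence

$$
\mathbb E_k\|\mathbf Q_k\|^2\le(1-\eta)^2\|\mathbf U\|^2+4\Lambda\eta^2\|\mathbf S\|^2 .
$$

Averaging the last two displays proves the lemma. ∎

*Proof of Proposition 1.* Unbiasedness follows from (2). For $t\ge\tau$, apply Lemma 1 to (6) conditionally on $\mathbf Z^{(t)}$, take expectations and multiply by $t^2$:

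$$
t^2a_{t+1}\le(t-1)^2a_t+2\Lambda\|\mathbf Z^*\|^2 .
$$

Summing from $\tau$ to $t$ gives (7). The constant $a_\tau$ is finite because $\mathbf Z^{(\tau)}$ takes finitely many values. ∎

## B PROOFS FOR PROPOSITION 2

*Proof.* Condition on the snapshot $\tilde{\mathbf Z}^{(i)}$. Put $b_j=\mathbb E\|\mathbf Z^{(j)}-\mathbf Z^*\|^2$ and $\Sigma=b_1+\dots+b_{m_2}$. The anchor is $\mathbf Z^{(0)}$ and $(1-\eta)^2\le1-\eta$, so Lemma 1 gives

$$
b_j\le(1-\eta)b_{j-1}+2\Lambda\eta^2b_0 .
$$

Summing over $j$ gives $\Sigma\le b_0+(1-\eta)\Sigma+2\Lambda\eta^2m_2b_0$, that is, $\Sigma/m_2\le\rho_0b_0$. By (8) and convexity,

$$
\mathbb E\big[\|\tilde{\mathbf Z}^{(i+1)}-\mathbf Z^*\|^2\,\big|\,\tilde{\mathbf Z}^{(i)}\big]\le\Sigma/m_2\le\rho_0\|\tilde{\mathbf Z}^{(i)}-\mathbf Z^*\|^2 .
$$

Iterating over the stages proves (9). Finally, if $\eta<1/(8L_{\max})$, then

$$
\rho\ge\frac{8L_{\max}\eta^2m_2+1}{\eta m_2}=\frac1{\eta m_2}+8L_{\max}\eta\ge\rho_0 .\qquad∎
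$$

## C EXAMPLE DETAILS

Take the path on three nodes with its normalized Laplacian, one feature per node, and $m=2$ groups of one edge each. Then $\hat{\mathbf A}_k=\mathbf u_k\mathbf u_k^\top$, where

$$
\mathbf u_1=(1,-1/\sqrt2,0)^\top,\qquad\mathbf u_2=(0,-1/\sqrt2,1)^\top .
$$

The eigenvalues of $\tilde{\mathbf A}$ are $0,1,2$, and $\mathbf v=(1,0,-1)^\top$ satisfies $\tilde{\mathbf A}\mathbf v=\mathbf v$. Let $\mathbf W=\frac12$ and $\mathbf B=\frac54\mathbf v$. Then $\mathcal M_k=\frac12\mathbf u_k\mathbf u_k^\top$, $\mathcal M=\frac14\tilde{\mathbf A}$, $L=\frac32$ and $L_{\max}=\frac74$. The gradient $\nabla g$ vanishes only at $\mathbf v$.

**Variance at the equilibrium.** Let $f=0$, so that $\mathbf Z^*=\mathbf v$. Then

$$
\nabla g_k(\mathbf v)-\nabla g(\mathbf v)=(\mathcal M_k-\mathcal M)\mathbf v=\pm\tfrac14(\mathbf u_1+\mathbf u_2).
$$

This vector has squared norm $\frac14$, which proves item 2 of Section 4.2.

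**Sharpness.** Still with $f=0$, the USP error satisfies

$$
\mathbf Z^{(t+1)}-\mathbf v=\Big(\mathcal I-\frac{\mathcal I+\mathcal M}{t}\Big)(\mathbf Z^{(t)}-\mathbf v)-\frac1t(\mathcal M_{k_t}-\mathcal M)\mathbf Z^{(t)} .
$$

The last term has conditional mean zero. Put $s_t=\mathbb E\|(\mathcal M_{k_t}-\mathcal M)\mathbf Z^{(t)}\|^2$, which tends to $\frac14$ by Proposition 1. For $t\ge2$ we obtain $a_{t+1}\ge(1-2/t)^2a_t+s_t/t^2$. Multiplying by $t^2(t-1)^2$ and summing gives

$$
t^2(t-1)^2a_{t+1}\ge\sum_{j=2}^t(j-1)^2s_j=(1+o(1))\frac{t^3}{12}.
$$

This proves item 1.

**Objective gaps under ReLU.** Now let $f$ be the indicator of the nonnegative vectors. Optimality gives $\nabla g(\mathbf Z^*)\ge0$ entrywise. This gradient is nonzero because $\mathbf v$ is infeasible, so some coordinate $j$ has $c=\partial_jg(\mathbf Z^*)>0$. For $\mathbf Z=\mathbf Z^*+\varepsilon\mathbf e_j$ with $\varepsilon>0$, convexity gives

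$$
\frac{G(\mathbf Z)-G(\mathbf Z^*)}{\|\mathbf Z-\mathbf Z^*\|^2}\ge\frac c\varepsilon .
$$

Each such $\mathbf Z$ is the first inner iterate of USP-VR from some initial state. Indeed, that step uses the full gradient, the affine map $\mathbf X\mapsto\mathbf X-\eta\nabla g(\mathbf X)$ is onto for $\eta<1/L$, and ReLU fixes $\mathbf Z$. Letting $\varepsilon\to0$ proves item 3.
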